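# Informative Conformal Guarantees Can Exist and Be Intractable to Find (by Any Valid Method)

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine learning agent that collects its own data shifts the distribution on which its predictions must be calibrated. Prinster et al. (2024) showed that weighted conformal prediction remains valid under such feedback, but its exact weights are sums over orderings of the data. We prove that no substantially cheaper method, conformal or otherwise, is always both valid and comparably informative. Consider $n$ initial points and $t$ feedback steps. On some instances the exact conformal set converges to the optimal interval, yet every valid method that retrains the agent $o\big(\binom{n+t}{t}\big)$ times returns a set of infinite length with probability at least $1-\alpha-o(1)$. This is tight for symmetric agents when $t\le n/2$. If likelihood ratios are capped at $B$, the required budget is about $B^t$. Assuming one-way permutations, the obstruction persists when the agent's source code is known. Conversely, if one-way functions do not exist, there are efficient, exactly valid methods that match the exact set at infinitely many problem sizes.

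## 1. Introduction

In active learning and black-box optimization, a model chooses each new input after seeing the earlier ones. Its uncertainty estimates must then be calibrated on data shaped by its own decisions.

Conformal prediction (CP) gives finite-sample coverage for exchangeable data (Vovk et al., 2005). Building on Tibshirani et al. (2019), Prinster et al. (2024) extended this guarantee to arbitrary joint densities, including multistep feedback covariate shift (MFCS). They argued that exchangeability-type assumptions serve only to make the method practical. When the agent is known, the remaining obstacle is computation. Their exact weights cost $\prod_{j=1}^t(n+j)$ evaluations, so their experiments use a truncation that the theorem does not cover.

Hardness of computing these weights would not settle whether the cost is necessary. Monte Carlo methods are already valid at any budget, and a good prediction method need not compute weights at all. We therefore ask how much computation *any* valid method needs in order to be informative whenever exact CP is. Our contributions are as follows.

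- **A tight black-box bound.** For symmetric agents and $t\le n/2$, the answer is $\Theta\big(\binom{n+t}{t}\big)$ retrainings. Below this budget, every valid method can be forced to do no better than one that ignores the data (Theorem 4.1).
- **Capped shifts are still exponentially hard.** With likelihood ratios at most $B$, a budget of $o(B^{t-1}/t)$ gains almost nothing over lowering the nominal level to $\alpha/B$. Sampling random permutations attains the rate $B^t$ up to polynomial factors (Theorem 4.5 and Proposition 4.6).
- **Source code does not remove the obstruction.** Given one-way permutations, one explicit polynomial-time agent defeats all efficient valid methods. A result of this kind requires one-way functions (Theorems 4.7 and 4.8).

## 2. Background

Write $N=n+t$ and $Z_i=(X_i,Y_i)$, and fix $\alpha\in(0,1)$. The feature space $\mathcal X$ is finite. We observe $Z_{1:N-1}$ and $X_N$, and we seek a set containing $Y_N$. Let $Z^y$ denote the data with the last label set to $y$.

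### 2.1 Multistep Feedback Covariate Shift

An *agent* $\pi$ maps each history to a distribution on $\mathcal X$. An *environment* $P$ is a conditional law of labels given features. Under MFCS,

$$X_j\sim\pi(\cdot\mid Z_{1:j-1}),\qquad Y_j\sim P(\cdot\mid X_j),\qquad j=1,\dots,N,$$

where $\pi$ equals a known distribution $\mu$ for the first $n$ steps. The agent is *symmetric* if it depends only on the bag (multiset) of past points. It is *label-blind* if it ignores their labels.

### 2.2 Exact Weighted Conformal Prediction

Let $V_i$ be a score computed from $z_i$ and the bag of $z=(z_1,\dots,z_N)$. Define

$$W(z)=\prod_{j=1}^N\pi(x_j\mid z_{1:j-1}),\qquad w_i(z)=\frac{\sum_{\sigma:\sigma(N)=i}W(z_\sigma)}{\sum_\sigma W(z_\sigma)},\qquad p(z)=\sum_{i=1}^N w_i(z)\mathbf 1\{V_i\ge V_N\},$$

where $\sigma$ ranges over permutations. The set of Prinster et al. (2024) is

$$\mathcal C^*=\{y:p(Z^y)>\alpha\}.$$

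It contains $Y_N$ with probability at least $1-\alpha$ for every agent and environment.

Our lower bounds use *pure noise* environments, in which $P(\cdot\mid x)=\nu$ for all $x$, and a score $v(y)$ that depends only on the label. The ideal p-value is then $p_\nu(y)=\nu\{y':v(y')\ge v(y)\}$.

### 2.3 Prediction Methods with a Computational Budget

A *method* is a jointly measurable randomized procedure that receives $Z^y$ and decides whether $y\in\widehat{\mathcal C}$. It is *valid* for a class of agents if $\mathbb P\{Y_N\in\widehat{\mathcal C}\}\ge1-\alpha$ for every agent in the class and every environment.

A black-box method learns about the agent through *replays*. In one replay it submits any history, real or invented, and receives the agent's entire next distribution. A method has *budget* $Q$ if it makes at most $Q$ adaptive replays for each $y$. All other computation is free.

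The *trivial method* returns all labels with probability $1-\alpha$ and the empty set otherwise. It is valid with budget zero.

## 3. Related Work

**Conformal Prediction Under Feedback** Fannjiang et al. (2022) treated one feedback step by leave-one-out retraining. For many steps, Nair and Janson (2023) gave Monte Carlo tests that are valid at any budget; see also Besag and Clifford (1989), Harrison (2012), and Barber and Tibshirani (2025). Recent work on policy control approximates the exact weights by mixtures (Prinster et al., 2026) or matrix scaling (Guo et al., 2026). We know of no earlier lower bound on the computation needed for valid and informative prediction under MFCS.

**Impossibility Results** We use the classical strategy of constructing two indistinguishable worlds. It also underlies the impossibility of conditional coverage (Vovk, 2012; Lei and Wasserman, 2014; Tibshirani et al., 2026). Here the obstacle is purely computational, since $\mathcal C^*$ succeeds on our instances. The closest budgeted model is that of Luo and Barber (2024), following Kim and Barber (2023), for testing algorithmic stability. Our replay model is adapted from theirs, as is the idea of altering an algorithm on inputs that the analyst cannot guess.

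**Cryptographic Tools** Impagliazzo and Luby (1989) and Impagliazzo and Levin (1990) used hashing to sample and count on average when one-way functions do not exist. Bellare et al. (2000) sampled witnesses by enumerating small hash cells. Theorem 4.8 combines these ideas with conditioning on partial information, as in Barber and Tibshirani (2025). The additional task is to keep coverage exact in environments where the inverter fails.

## 4. Theory and Method Contributions

### 4.1 The Role of Alternative Orderings

**Informal Statement of the Key Insight** A plausible reordering of the data is evidence that some labeled point could have been the test point. Without such evidence, the analyst may be facing an agent that reserves its final query for a region it otherwise never visits. Labels there could be anything. We construct agents for which plausible reorderings are numerous but hard to find, and which look like such a deceptive agent until one is found.

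**Formal Sketch of the Key Insight** Run a valid method on $Z^y$ in the world of interest. Run it also on the true data from a randomly chosen deceptive agent and environment. Validity holds for each realization of the second world, so the method accepts there with probability at least $1-\alpha$. If the two acceptance probabilities differ by at most $\eta$, then in the first world

$$\mathbb P\{y\in\widehat{\mathcal C}\}\ge1-\alpha-\eta.\tag{1}$$

### 4.2 A Tight Lower Bound for Every Valid Method

**Main Formal Result** As usual in query complexity, the hard agent is random. Its distribution does not depend on the method, and probabilities include its draw.

**Theorem 4.1.** *Let $n,t\ge1$ and $K\ge1$. There are a finite $\mathcal X$, with $\mu$ uniform, and a random symmetric label-blind agent such that the following hold for every pure noise environment $\nu$ and every $y\in\mathbb R$.*

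*(a) The exact p-value satisfies*

$$\mathbb E\big(p(Z^y)-p_\nu(y)\big)^2\le\frac{K}{\binom Nt}+\frac5N+e^{-K}.$$

*(b) Every method with budget $Q$ that is valid for symmetric label-blind agents satisfies*

$$\mathbb P\{y\in\widehat{\mathcal C}\}\ge1-\alpha-\frac{Q+2}{K}.$$

**Proof Sketch** The full proof is in Appendix A. It has two steps.

1. *Many hidden histories.* The agent completes its data to a block of a random $N$-uniform hypergraph. About $\binom Nt/K$ initial samples lead to the observed block. Their final queries vary, so the exact weights are spread out.
2. *A matching deceptive agent.* Each replay finds another such initial sample with probability at most about $1/K$. Until then, the answers match those of an agent whose final query lies in a small reserved set. Putting the label $y$ on that set gives (1).

**Corollary 4.2.** *Let $N\to\infty$ and $Q=o\big(\binom Nt\big)$. Take standard normal labels and $v(y)=|y|$. There are random symmetric agents for which $\mathcal C^*$ is an interval whose endpoints converge in probability to $\pm\Phi^{-1}(1-\alpha/2)$, while every valid method with budget $Q$ returns a set of infinite length with probability at least $1-\alpha-o(1)$.*

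*Proof.* Take $K^2=(Q+2)\binom Nt$. The weights do not depend on $y$, so $p(Z^y)$ is nonincreasing in $|y|$, and (a) gives the first claim. By (b), the expected fraction of $[-r,r]$ covered by $\widehat{\mathcal C}$ is at least $1-\alpha-o(1)$, uniformly in $r$. This fraction tends to zero as $r\to\infty$ whenever $\widehat{\mathcal C}$ has finite length. Bounded convergence gives the second claim. ∎

**Remark 4.3 (Tightness).** The trivial method shows that $1-\alpha$ cannot be increased. To see that the budget is sharp, let $F(I)$ be the total likelihood of all orderings of the points indexed by $I$. For a symmetric agent, $F(I)=n!\prod_{i\in I}\mu(x_i)$ when $|I|=n$, and

$$F(I)=\sum_{i\in I}F(I\setminus i)\,\pi(x_i\mid z_{I\setminus i})\qquad\text{when }|I|>n.$$

The summands for $I=[N]$ are proportional to the weights. This is the recursion of Prinster et al. (2024), organized by subsets as in Held and Karp (1962). It needs $\sum_{j=1}^t\binom Nj$ replays, which is at most $2\binom Nt$ when $t\le n/2$. Thus the factor $t!$ in their cost $\prod_j(n+j)=t!\binom Nt$ can be removed from the replay count, and no method removes more than a further constant.

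When $t\ge n$, let the agent sample from $\mu$ until it has $\lfloor N/2\rfloor$ points. The lower bound is then of order $2^N/\sqrt N$, against an upper bound of $2^N$.

**Remark 4.4 (Truncation and softmax policies).** The depth-$d$ truncation of Prinster et al. (2024) needs $\sum_{j\le d}\binom Nj$ distinct replays. This is $o\big(\binom Nt\big)$ whenever $d<t=o(n)$, so Corollary 4.2 applies to any valid repair of it with the same budget.

The theorem also holds for their softmax form of policy. Replace each point mass at $x_0$ in our constructions by the distribution proportional to $\exp(\lambda\mathbf 1\{x=x_0\})$. Replays reveal the same information, and the data laws and weights converge as $\lambda\to\infty$.

### 4.3 Bounded Query Distributions

Prinster et al. (2024, Appendix C; 2026) limit shifts by capping the agent's query probabilities. Call an agent *$B$-bounded* if $\pi(x\mid\cdot)\le B\mu(x)$ for all $x$. For such agents, split CP on the initial sample at level $\alpha/B$ is valid with no replays, because the shift multiplies its miscoverage by at most $B$. Improving substantially on this correction takes exponentially many replays.

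**Theorem 4.5.** *Let $B,t\ge2$ and $n\ge1$ be integers, and let $\nu$ be a nonatomic distribution on $\mathbb R$. There is a random $B$-bounded agent, which updates its policy only twice, with the following properties under pure noise $\nu$.*

*(a) For every $y$,*

$$\mathbb E\big(p(Z^y)-p_\nu(y)\big)^2\le(Bt/N)^t+2/N.$$

*(b) For every method with budget $Q$ that is valid for $B$-bounded agents, and every set $H$ with $\nu(H)=1/B$,*

$$\mathbb E\,\nu(H\setminus\widehat{\mathcal C})\le\frac{\alpha+(Q+1)\,t\,B^{1-t}}{B-1}.$$

For example, take $v(y)=y$, $B>1/\alpha$, $N\ge2Bt$ and $t\to\infty$, and let $H$ be the upper tail of $\nu$. The exact set excludes asymptotically all of $H$. The replay-free correction excludes a fraction $\alpha$ of it. No valid method with budget $o(B^{t-1}/t)$ excludes more than a fraction $\alpha B/(B-1)+o(1)$.

**Proof Sketch** The agent is a $B$-armed contextual bandit. Its first policy leaves a pattern in the data that a different choice of initial sample reproduces with probability at most $tB^{1-t}$. Its deceptive counterpart seeks labels in $H$ only on histories that show this pattern. See Appendix B.

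The known Monte Carlo method attains the same exponential rate. Let $\sigma_0$ be the identity, draw $\sigma_1,\dots,\sigma_m$ independently and uniformly, and set

$$\widehat p=\frac{\sum_{j=0}^mW(Z^y_{\sigma_j})\,\mathbf 1\{V_{\sigma_j(N)}\ge V_N\}}{\sum_{j=0}^mW(Z^y_{\sigma_j})}.$$

This uses $t(m+1)$ replays and is a valid p-value at $y=Y_N$ (Nair and Janson, 2023, Theorem 2.1).

**Proposition 4.6.** *For every $B$-bounded agent, every environment, every $y$ and every $\varepsilon\in(0,1)$, taking $m\ge NB^t/\varepsilon^3$ gives $\mathbb E|\widehat p-p(Z^y)|\le5\varepsilon$.*

### 4.4 When the Agent's Source Code Is Known

An *efficient problem* is a family of agents, environments and scores indexed by $k$. The sample size and the bit lengths of features and labels are polynomial in $k$. Sampling from $\pi$, $\mu$ and $P$ takes polynomial time, as does exact evaluation of $\pi$, $\mu$ and the score.

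An *efficient method* is a family of polynomial-size randomized circuits, which may be designed for the given problem. Write $|\mathcal C|$ for the fraction of all labels that lie in $\mathcal C$. We take $\alpha$ rational, and one-wayness is against polynomial-size circuits.

**Theorem 4.7.** *If one-way permutations exist, there is an efficient problem, with a symmetric label-blind agent and pure noise labels from a set of size $2^k$, such that:*

*(a) $\mathcal C^*$ is a single label with probability $1-O(1/k)$;*

*(b) every efficient method that is valid for this one agent has $\mathbb E|\widehat{\mathcal C}|\ge1-\alpha-k^{-\omega(1)}$.*

**Proof Sketch** The agent records a random seed in its queries, then makes further queries that erase the seed from the bag. Its final query is the output of a pseudorandom generator on that seed. The exact weights identify the calibration points in the generator's range, which no efficient method can do. See Appendix C.

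A cryptographic assumption cannot be avoided.

**Theorem 4.8.** *Suppose one-way functions do not exist. For every efficient problem and every $c>0$, there is an efficient method that is valid for the problem's agent, in every environment and at every $k$. In the problem's own environment, it satisfies*

$$\mathbb E\,|\widehat{\mathcal C}\setminus\mathcal C^*|\le k^{-c}\qquad\text{for infinitely many }k.$$

**Proof Sketch** Replicate each ordering in proportion to its likelihood, and hash the copies into small cells. Use an inverter to list the cell that contains the observed ordering. Rank the test score within that list, and accept $y$ if the observed copy is missing. This rule is valid however poorly the inverter performs. See Appendix D.

## 5. Discussion

Prinster et al. (2024) showed that validity does not require exchangeability. Our results show that finding *informative* valid sets efficiently does require structure. Symmetric training, capped likelihood ratios and access to source code are each insufficient.

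The hard agents are artificial, so the theorems do not exclude fast methods for particular learners such as ridge regression. The agent of Theorem 4.5 distinguishes its rounds and gives some arms probability zero. We do not determine the complexity for symmetric agents whose likelihood ratios are bounded on both sides. We also leave open whether arbitrary one-way functions suffice in Theorem 4.7.

## A. Proof of Theorem 4.1

### A.1 Two Elementary Facts

**Lemma A.1.** *If $Y_1,\dots,Y_{N-1}$ are IID from $\nu$ and independent of the weights $w=w(Z^y)$, then $\mathbb E(p(Z^y)-p_\nu(y))^2\le\mathbb E\sum_iw_i^2$.*

*Proof.* Put $q=p_\nu(y)$. Then

$$p(Z^y)-q=w_N(1-q)+\sum_{i<N}w_i\big(\mathbf 1\{v(Y_i)\ge v(y)\}-q\big).$$

Given $w$, this has second moment $w_N^2(1-q)^2+q(1-q)\sum_{i<N}w_i^2$. ∎

We also use the binomial identity

$$\mathbb E\,\frac1{1+\mathrm{Bin}(m-1,\kappa)}=\frac{1-(1-\kappa)^m}{m\kappa}\le\frac1{m\kappa}.\tag{2}$$

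### A.2 The Hard Agent

Let $\mathcal X=[M]$ and $L=\binom Nt$. Part (b) is vacuous for $Q>K$, so assume $Q\le K$. In this appendix, asymptotic notation refers to $M\to\infty$ with $n,t,K$ fixed. It is uniform over methods, $\nu$ and $y$.

Declare each $N$-subset of $[M]$ a *block*, independently, with probability $\theta=K/\binom{M-n}t$. Then, independently for each set $S$ with $n\le|S|<N$, choose a uniform block $b(S)$ containing $S$ and a uniform point $g(S)\in b(S)\setminus S$. If no block contains $S$, put $g(S)=\bot$.

When its past features form the set $S$, the agent queries $g(S)$. If $g(S)=\bot$ or a feature is repeated, it samples from $\mu$.

Suppose we examine a bounded number of distinct sets adaptively, each time exposing all blocks that contain the current set $S$. The $N$-sets that contain no previously examined set are still blocks independently with probability $\theta$. This gives two facts.

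- **(E1)** If $|S|>n$, a new block appears with probability at most $\theta\binom{M-n-1}{t-1}=O(1/M)$.
- **(E2)** If $|S|=n$, no earlier set is contained in $S$. Hence all but an $O(1/M)$ fraction of its $\binom{M-n}t$ supersets of size $N$ are unexposed. Up to $o(1)$ in total variation, there are $J\sim\mathrm{Poisson}(K)$ new blocks, each consisting of $S$ and $t$ independent uniform points.

Set $\kappa=\mathbb E[1/(1+J)]=(1-e^{-K})/K$, and note that $e^{-K}\le\kappa\le1/K$.

### A.3 Proof of Part (a)

Except with probability $e^{-K}+o(1)$, the initial features form an $n$-set $S_0$ that lies in a block. Put $b=b(S_0)$, and examine all other proper subsets of $b$ of size at least $n$. By (E1) and (E2), with probability $1-o(1)$ no other block shares more than $n$ points with $b$. The agent's final feature set is then $b$.

Call an $n$-subset $S\subset b$ a *start* if $b(S)=b$. The set $S_0$ is a start. By (E2), up to $o(1)$ in total variation, the other $L-1$ subsets are starts independently with probability $\kappa$.

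If $S$ is not a start, then $g(S)\notin b$. An ordering therefore has positive likelihood exactly when it lists a start in some order and then follows $g$. All such orderings have likelihood $M^{-n}$. So $w_i$ is the fraction of starts whose path ends at $X_i$. It follows that $\sum_iw_i^2$ is the probability that two independent uniform starts have the same endpoint.

By (2), the two starts coincide with probability at most $1/(L\kappa)$. For the other case, relabel $b$ uniformly at random, which does not change $\sum_iw_i^2$. Given its size, the family of starts is then uniform among families of $n$-subsets. Two distinct starts are thus a uniform pair of distinct $n$-subsets. From each of them, $g$ adds uniform missing points.

Replacing this pair by two independent uniform $n$-subsets can only increase the chance of a common endpoint. Until they meet, the two paths can be coupled with independent paths. Independent paths with $j$ points remaining coincide with probability $1/\binom Nj$. Paths with a common endpoint must meet, so this case has probability at most

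$$\sum_{j=1}^{N-1}\binom Nj^{-1}\le\frac4N.$$

Combining the cases,

$$\mathbb E\sum_iw_i^2\le e^{-K}+\frac{1-e^{-K}}{L\kappa}+\frac4N+o(1)=e^{-K}+\frac KL+\frac4N+o(1).$$

The weights depend only on the features and the agent. Lemma A.1 now gives (a) for large $M$.

### A.4 Proof of Part (b)

Consider the experiment that generates the features, attaches independent $\nu$-labels to the first $N-1$ of them and $y$ to the last, and runs the method. It asks for at most $t+Q$ values of $g$. At most $Q+1$ of these questions concern sets of size $n$. We compare three ways of answering.

*Step 1: An ideal oracle.* This oracle keeps a list of blocks, initially empty, and answers repeated questions consistently.

- On a new $n$-set $S$, it lists a new block. The block consists of $S$ and $t$ points drawn uniformly from those that appear in no question so far and in no listed block. It returns one of these $t$ points uniformly.
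- On a new larger set $S$, it returns a uniform point of $b\setminus S$ if a listed block $b$ contains $S$. Otherwise it returns $\bot$.

Two listed blocks intersect only within the $n$-set that created the later one. Hence any new question lies in at most one previously listed block.

*Step 2: The hard agent is close to the ideal oracle.* Couple the two using (E1) and (E2). When the hard agent selects one of the $J$ new blocks for an $n$-set $S$, identify it with the newly listed block. Call the points outside $S$ in the other new blocks *hidden*.

In the coupling, the hidden points are drawn independently of the ideal transcript. Their expected number is bounded, so with probability $1-o(1)$ no question contains one. The unselected blocks then contain no later new question.

Up to $o(1)$, the coupling can therefore fail only on a new $n$-set $S$. If $S$ lies in no listed block, it fails when $J=0$, which has probability $e^{-K}$. If $S$ lies in a listed block, it fails when that block is selected, which has probability $\kappa$. Both are at most $1/K$. The two transcripts are thus within total variation distance $(Q+1)/K+o(1)$.

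*Step 3: A deceptive agent is close to the ideal oracle.* Draw a uniform set $R\subset[M]$ of size $\lceil\sqrt M\rceil$. Given $R$, draw for each $n$-set $S$ an independent *tail*: points $u_1,\dots,u_{t-1}$ uniform in $[M]$ and $u_t$ uniform in $R$. If $S\cup\{u_1,\dots,u_t\}$ has $N$ elements, call it a block with *root* $S$.

Assign to each $n$-set the block rooted at it. Assign to each larger set the first block containing it, in a fixed order of roots. For a set $D$ with assigned block $b$, root $S$ and tail $u$, put

$$g'(D)=u_j\qquad\text{if }D=S\cup\{u_1,\dots,u_{j-1}\}.$$

For any other $D$ with an assigned block $b$, let $g'(D)$ be an independent uniform point of $b\setminus D$. Sets with no assigned block get $\bot$. The map $g'$ defines a symmetric label-blind agent as before.

First consider a modified oracle that ignores blocks whose roots have not yet been asked about. Given the earlier tails, $R$ is uniform among the sets of its size that contain their last points. Each new tail is therefore within $O(M^{-1/2})$ of a uniform tuple of unused points. In the ideal oracle, following the answers from the set that created a block also orders its new points uniformly, and the answers off that path are independent and uniform. So the modified and ideal transcripts are within $o(1)$.

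The modification matters only if a question $D$ with $|D|>n$ lies in an ignored block. Fix $n+1$ points of $D$. For $1\le j\le t$, there are $O(M^{j-1})$ roots that miss exactly $j$ of them. Given $R$ and the modified transcript so far, an ignored tail contains those $j$ points with probability $O(M^{-(j-1)}M^{-1/2})$. A union bound gives $O(M^{-1/2})$ per question. Thus the deceptive and ideal transcripts are within $o(1)$.

*Step 4: Apply validity.* Pair the deceptive agent with the environment whose label is $y$ on $R$ and has law $\nu$ elsewhere. By Step 3, with probability $1-o(1)$ the run follows the tail of its initial set, so $X_N\in R$. The initial points and $u_1,\dots,u_{t-1}$ are uniform and independent of $R$, so they avoid $R$ with probability $1-O(M^{-1/2})$.

The true data in this world are therefore within $o(1)$ of the input used in our experiment. By (1),

$$\mathbb P\{y\in\widehat{\mathcal C}\}\ge1-\alpha-\frac{Q+1}K-o(1).$$

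Taking $M$ large completes the proof. ∎

## B. Proofs for Bounded Query Distributions

### B.1 Proof of Theorem 4.5

**The agent.** Let $\mathcal X=[M]\times[B]$, with $\mu$ uniform. We call the two coordinates the *context* and the *arm*. Partition $\mathbb R$ into $M$ cells of equal $\nu$-probability. The *record* of a data point is its feature together with the cell of its label.

A *rule* is a map $a:[M]\to[B]$. To play it is to draw a uniform context $u$ and query $(u,a(u))$. This distribution is $B$-bounded.

For each bag $S$ of $n$ records, draw an independent uniform rule $a_S$. For each further bag $T$ of $t-1$ records, independently draw $a_{S,T}$ uniformly among the rules that differ from $a_S$ at every context. After initial records $S$, the agent plays $a_S$ for $t-1$ steps and obtains records $T$. It then plays $a_{S,T}$ once.

Write $(S_0,T_0)$ for the realized pair. We may assume $Q\le B^t$, since otherwise (b) is vacuous. Again let $M\to\infty$. The $N$ contexts are distinct with probability $1-o(1)$, and we condition on this event.

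**Part (a).** Condition also on $Z^y$. Consider an ordering that begins with an $n$-subset $S$ of its records, continues with $T$, and ends with one more point. It has positive likelihood exactly when all of $T$ agrees with $a_S$ and the last point agrees with $a_{S,T}$. The last point is then the only point outside $S$ that disagrees with $a_S$, so it is determined by $S$. Call such an $S$ a start. Each start contributes $n!(t-1)!$ orderings, all with the same likelihood.

The set $S_0$ is a start with endpoint $X_N$. For $S\ne S_0$, the rules are independent of the data and independent across $S$. Each of the $t$ possible endpoints occurs with probability

$$B^{-(t-1)}\cdot\frac{B-1}B\cdot\frac1{B-1}=B^{-t}.$$

In particular, the law of the weights does not depend on the labels.

Relabel the points at random, as in Section A.3. Two distinct starts are then a uniform pair of distinct $n$-subsets, with independent uniform endpoints in their complements. These complements share at most $t^2/N$ points on average, so the endpoints agree with probability at most $1/N$. By (2) and $\binom Nt\ge(N/t)^t$,

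$$\mathbb E\sum_iw_i^2\le\frac{B^t}{t\binom Nt}+\frac1N\le\Big(\frac{Bt}N\Big)^t+\frac1N.$$

Lemma A.1 gives (a), since removing the conditioning costs $o(1)$.

**Part (b).** Let $\nu_H$ and $\nu_{H^c}$ be $\nu$ conditioned on $H$ and on its complement. Draw an independent uniform arm $e(u)$ for every context. Given these, draw independent values $f(u,c)$, with law $\nu_H$ if $c=e(u)$ and $\nu_{H^c}$ otherwise. The deceptive environment is $Y=f(X)$.

Call $(S,T)$ *genuine* if its contexts are distinct, all of $T$ agrees with $a_S$, and every record carries the cell prescribed by $f$. The deceptive agent uses the rules above, except that on genuine pairs it replaces $a_{S,T}$ by

$$a'_{S,T}(u)=\begin{cases}e(u)&\text{if }u\text{ does not occur in }S\text{ or }T,\text{ and }e(u)\ne a_S(u),\\ a_{S,T}(u)&\text{otherwise.}\end{cases}$$

The realized pair is genuine. Define a *hybrid* experiment with the same data, in which replays use the replacement only at $(S_0,T_0)$.

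*The hybrid has the law of the pure noise experiment.* In the first $N-1$ steps, the arm at a new context $u$ is chosen independently of $e(u)$. These labels are therefore IID with law $B^{-1}\nu_H+(1-B^{-1})\nu_{H^c}=\nu$, as under pure noise.

Condition on these steps and on all rules other than $a_{S_0,T_0}$, and write $a'=a'_{S_0,T_0}$. For an unused context $u$ and an arm $c\ne a_{S_0}(u)$,

$$\mathbb P\{a'(u)=c,\ e(u)=c\}=\frac1B,\qquad\mathbb P\{a'(u)=c,\ e(u)\ne c\}=\frac1{B(B-1)}.$$

These sum to $1/(B-1)$, and different contexts are independent. So $a'$ has the same conditional law as $a_{S_0,T_0}$. Moreover, $Y_N$ is independent of the other data and the hybrid's rules, with law

$$\nu'=(1-B^{-1})\nu_H+B^{-1}\nu_{H^c}.$$

The hybrid is thus the original agent under pure noise, tested at an independent label $Y'\sim\nu'$.

*The hybrid is close to the deceptive experiment.* The two agree until the method submits a genuine pair other than $(S_0,T_0)$. We bound the probability of this in the hybrid.

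If the pair contains a feature $x\notin\{X_1,\dots,X_N\}$, the method must guess the cell of $f(x)$. Even given $e$, its chance is at most $B/M$ per replay.

Otherwise, the pair consists of $N-1$ of the $N$ true records. It cannot have $S=S_0$, because $T$ would then contain $X_N$, which disagrees with $a_{S_0}$. So $S\ne S_0$, and at least $t-1$ of the $t$ points outside $S$ agree with $a_S$. The rule $a_S$ is independent of the method's view until $S$ is first used as the initial bag of a replay. At that time, this event has probability at most $tB^{1-t}$. At most $Q$ initial bags are used.

Validity in the deceptive world now gives

$$\mathbb P\{Y'\notin\widehat{\mathcal C}\}\le\alpha+QtB^{1-t}+o(1),$$

uniformly over $H$ and the method. The left side is at least $(B-1)\,\mathbb E\,\nu(H\setminus\widehat{\mathcal C})$. Taking $M$ large proves (b). ∎

### B.2 Proof of Proposition 4.6

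Put $r(z)=W(z)/\prod_j\mu(x_j)\le B^t$. Let $\bar r$ be the average of $r(Z^y_\sigma)$ over all permutations. Let $r'$ be its average over the permutations that fix $N$, so that $\bar r\ge r'/N$.

The function $r$ does not involve the last label. It is the likelihood ratio of $(Z_{1:N-1},X_N)$ relative to IID sampling from $\mu$ in the same environment. That reference law is invariant under permutations of the first $N-1$ points. Hence

$$\mathbb P\{r'<\varepsilon\}=\mathbb E_{\rm ref}\big[r'\,\mathbf 1\{r'<\varepsilon\}\big]\le\varepsilon.$$

Fix data with $r'\ge\varepsilon$, so that $\delta:=B^t/(m\bar r)\le\varepsilon^2$. Write $\widehat p=A/D$, where $A$ and $D$ are its numerator and denominator with $W$ replaced by $r/(m\bar r)$. The identity permutation contributes at most $\delta$ to each. The remaining sums have means $p$ and $1$, and variances at most $\delta$. Since $0\le A\le D$,

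$$\mathbb E|\widehat p-p|\le\mathbb E|A-p|+\mathbb E|D-1|\le2(\delta+\sqrt\delta)\le4\varepsilon.$$

Adding the probability that $r'<\varepsilon$ finishes the proof. ∎

## C. Proof of Theorem 4.7

We use the generator of Blum, Micali and Yao with the Goldreich–Levin predicate (Goldreich, 2001, Sections 2.5 and 3.4). If one-way permutations exist, then for each fixed $s\ge1$ it gives a polynomial-time *injective* map $G:\{0,1\}^k\to\{0,1\}^{k+s}$. Polynomial-size circuits distinguish its output on a uniform seed from a uniform string with advantage only $k^{-\omega(1)}$.

Choose $s$ so that $\beta:=2^{-s}\le\alpha/2$. The range of $G$ contains exactly a fraction $\beta$ of all strings.

**The problem.** Features are either *ordinary points* in $\{0,1\}^{k+s}$ or *markers*. There are bit markers $(j,0)$ and $(j,1)$ for $j\in[k]$, and a checksum marker $\langle c\rangle$ for each $c\in\{0,1\}^{k+s}$. Let $\mu$ be uniform on ordinary points, and take $n=k$ and $t=2k+2$. The agent proceeds as follows.

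1. For $j=1,\dots,k$, query $(j,\xi_j)$, where $\xi_j$ is a fair bit.
2. Query $\langle c\rangle$, where $c=G(\xi)\oplus X_1\oplus\dots\oplus X_n$.
3. For $j=1,\dots,k$, query whichever of $(j,0)$ and $(j,1)$ is missing.
4. Query the ordinary point $c\oplus X_1\oplus\dots\oplus X_n$, which equals $G(\xi)$.

Each step depends only on the current bag, whose size identifies the step. On bags that cannot arise, the agent samples from $\mu$. All its probabilities are computable in polynomial time.

The labels are $\{0,\dots,2^k-1\}$, the score is $v(y)=y$, and $\nu=(1-\beta)\delta_0+\beta\,\mathrm{Unif}$.

**Part (a).** The final bag contains all $2k$ bit markers, $n+1$ ordinary points, and a checksum equal to the XOR of those points. An ordering has positive likelihood exactly when it lists $n$ ordinary points and then follows the four steps with a seed that $G$ maps to the remaining ordinary point. All such orderings have equal likelihood.

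Since $G$ is injective, the weights are uniform on the ordinary points in its range. Their number is $1+\mathrm{Bin}(n,\beta)$. Also $p_\nu(1)\le\beta\le\alpha/2$. Lemma A.1, identity (2) and Markov's inequality give

$$\mathbb P\{p(Z^1)>\alpha\}\le\frac4{\alpha^2\beta(n+1)}.$$

Finally, $p(Z^0)=1$ and $p(Z^y)$ is nonincreasing in $y$. So $\mathcal C^*=\{0\}$ with probability $1-O(1/k)$.

**Part (b).** Let $U$ be an independent uniform label. Define a deceptive environment whose label is uniform on the range of $G$, zero on other ordinary points, and distributed as $\nu$ on markers.

Consider the following efficient procedure, which takes $n$ pairs $(X_i,I_i)$. It gives $X_i$ a uniform label if $I_i=1$ and the label zero otherwise. It then runs the agent, labels the markers from $\nu$, and labels the last point uniformly.

Let the $X_i$ be IID from $\mu$. If $I_i$ indicates that $X_i$ is in the range of $G$, the output is the true data in the deceptive environment. If $I_i$ is an independent $\mathrm{Bernoulli}(\beta)$ bit, the output is $Z^U$ under pure noise.

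Suppose an efficient method distinguishes these outputs with non-negligible advantage. Replace the pairs one at a time, and hardwire all but one pair together with all coins. This gives a polynomial-size circuit $d$ that distinguishes the two laws of a single pair with non-negligible advantage. With $\Delta(x)=d(x,1)-d(x,0)$, the difference between its acceptance probabilities is

$$\beta\big(\mathbb E\,\Delta(G(\xi))-\mathbb E_{X\sim\mu}\Delta(X)\big).$$

So $d(\cdot,0)$ or $d(\cdot,1)$ breaks $G$, which is a contradiction. Validity in the deceptive environment therefore gives

$$\mathbb E|\widehat{\mathcal C}|=\mathbb P\{U\in\widehat{\mathcal C}\}\ge1-\alpha-k^{-\omega(1)}.\qquad∎$$

## D. Proof of Theorem 4.8

We use two standard results.

- **Yao's amplification theorem** (Goldreich, 2001, Section 2.3), in contrapositive form. Suppose one-way functions do not exist. For every polynomial-time family $F_k$ and every polynomial $q$, some polynomial-size circuits invert $F_k$ on the image of a uniform input with probability at least $1-1/q(k)$, for infinitely many $k$.
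- **The leftover hash lemma** (Håstad et al., 1999). Let $\omega$ be uniform on a set of $2^h$ bit strings, and let $A$ be an independent uniform binary matrix with $j$ rows. Then $(A,A\omega)$ is within total variation distance $2^{(j-h)/2}$ of uniform.

Uniform integers and rational coins are drawn by rejection sampling with $k$ attempts. If a draw fails, the method accepts $y$. This can only increase coverage. It changes the error bounds below by $\mathrm{poly}(k)2^{-k}$, which we omit.

*Step 1: A uniform distribution on copies of orderings.* The agent uses at most $a=\mathrm{poly}(k)$ coins per step, so $2^{aN}W(z)$ is an integer. For a bag $D$, let

$$\Omega(D)=\{(z,r):z\text{ has bag }D,\ 1\le r\le2^{aN}W(z)\}.$$

Encode these elements as bit strings of a common polynomial length $\ell$. On input $z$ with bag $D$, the method draws $r$ uniformly from its range and sets $\omega=(z,r)$. It accepts any input with $W(z)=0$.

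In every environment, $\mathbb P\{Z=z\}$ equals $W(z)$ times a function of $D$. On true data, $\omega$ is therefore uniform on $\Omega(D)$ given $D$. Write $v(\omega)$ for the score of its last point. Then $p(z)$ is the fraction of $\omega'\in\Omega(D)$ with $v(\omega')\ge v(\omega)$.

*Step 2: A decoder.* Let $\widetilde P$ be the problem's environment with each label independently replaced by a uniform one with probability $1/N$. With probability at least $1/(eN)$, exactly the last label is replaced. Hence, for a uniform label $U$ and any event $E$,

$$\mathbb P_P\{Z^U\in E\}\le eN\,\mathbb P_{\widetilde P}\{Z\in E\}.\tag{3}$$

Fix an integer $s=O(\log k)$, to be chosen below, and put $\ell'=\ell+2s+1$. Let $F_k$ use its input as coins to draw $\omega$ under $\widetilde P$, a uniform $\ell'\times\ell$ binary matrix $A$, and a uniform $j\in\{0,\dots,\ell'\}$. It outputs $(D,A,j,(A\omega)_{1:j})$.

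Take a deterministic inverter with failure probability at most $2^{-s}/(\ell'+1)$ for infinitely many $k$, and call these $k$ *good*. Define $\mathrm{Dec}(D,A,u)$ by running the inverter and recomputing $\omega'$ from the coins it returns. The decoder outputs $\omega'$ if $\omega'\in\Omega(D)$ and $A\omega'$ begins with $u$. Otherwise it fails. For good $k$,

$$\mathbb P_{\widetilde P}\big\{\mathrm{Dec}(D,A,(A\omega)_{1:j})\text{ fails for some }j\le\ell'\big\}\le2^{-s}.\tag{4}$$

*Step 3: The method.* Put $\varepsilon=k^{-\lceil c\rceil}$ and $\delta=\alpha\varepsilon/2$.

1. Draw an independent uniform matrix $A'$ and string $u'$. Let $J$ be the largest $j\le\ell$ for which $\mathrm{Dec}(D,A',u'_{1:j})$ succeeds, or zero if there is none. Set $j_1=\max(J-2s,0)$ and $j_2=J+2s+1$.
2. Draw a fresh matrix $A$. Run $\mathrm{Dec}(D,A,\cdot)$ on all extensions of $(A\omega)_{1:j_1}$ to length $j_2$, of which there are at most $2^{4s+1}$. Let $\Lambda$ be the set of outputs.
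3. If $\omega\in\Lambda$, let $\widehat p$ be the fraction of $\omega'\in\Lambda$ with $v(\omega')\ge v(\omega)$. Otherwise put $\widehat p=1$.
4. If $\widehat p\le\alpha+\delta$, reject $y$ with probability $\alpha/(\alpha+\delta)$. In all other cases accept.

This method has polynomial size.

*Step 4: Validity.* The list $\Lambda$ is a subset of the cell

$$\Gamma=\{\omega'\in\Omega(D):(A\omega')_{1:j_1}=(A\omega)_{1:j_1}\}.$$

Consider true data from any environment, at any $k$. Given $D$, $J$, $A$ and $(A\omega)_{1:j_1}$, the list $\Lambda$ is fixed and $\omega$ is uniform on $\Gamma$. For $\gamma<1$, at most $\gamma|\Lambda|$ elements of $\Gamma$ yield $\widehat p\le\gamma$. Thus $\mathbb P\{\widehat p\le\gamma\}\le\gamma$ for every $\gamma\ge0$, and the true label is rejected with probability at most $\alpha$.

*Step 5: Accuracy.* Work under $\widetilde P$ at a good $k$, and put $h=\log_2|\Omega(D)|$.

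First we locate $J$. If $J>h+s$, then some element of $\Omega(D)$ hashes under $A'$ to the first $\lfloor h+s\rfloor+1$ bits of $u'$. This has probability at most $2^{-s}$. On bags with $h\ge s$, the leftover hash lemma and (4) show that decoding at length $\lfloor h-s\rfloor$ fails with total probability at most $2^{-s/2}+2^{-s}$. Therefore, outside an event of probability $O(2^{-s/2})$,

$$h-s-1\le J\le h+s.\tag{5}$$

Next we compare $\Lambda$ with $\Gamma$. Under (5) we have $j_2\ge h+s$. So, with probability at least $1-2^{-s}$, no other element shares the first $j_2$ hash bits of $\omega$. Together with (4), this gives $\mathbb P\{\omega\notin\Lambda\}=O(2^{-s/2})$. The conditional uniformity from Step 4 also gives

$$\mathbb E\,\frac{|\Gamma\setminus\Lambda|}{|\Gamma|}=\mathbb P\{\omega\notin\Lambda\}.$$

Let $p_\Gamma$ be the fraction of $\Gamma$ with score at least $v(\omega)$. When $\omega\in\Lambda$, we have $|\widehat p-p_\Gamma|\le|\Gamma\setminus\Lambda|/|\Gamma|$. Hence $\mathbb E|\widehat p-p_\Gamma|=O(2^{-s/2})$.

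Finally we compare $\Gamma$ with $\Omega(D)$. If $j_1=0$, then $p_\Gamma=p$. Otherwise, (5) gives $m:=2^{h-j_1}\ge2^s$. Given $D$, $J$ and $\omega$, the events $\{\omega'\in\Gamma\}$ for $\omega'\ne\omega$ each have probability $2^{-j_1}$. They are pairwise independent, because two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. So every fixed $\Omega'\subseteq\Omega(D)$ satisfies

$$\mathbb E\,\big||\Gamma\cap\Omega'|-2^{-j_1}|\Omega'|\big|\le1+\sqrt m.$$

Applying this to the numerator and denominator of $p_\Gamma$, as in Section B.2, gives

$$\mathbb E|p_\Gamma-p|\le\frac{2(1+\sqrt m)}m\le4\cdot2^{-s/2}.$$

Altogether, $\mathbb E_{\widetilde P}|\widehat p-p|=O(2^{-s/2})$.

A label in $\widehat{\mathcal C}\setminus\mathcal C^*$ either has $\widehat p-p>\delta$ or was accepted by the final coin. By Markov's inequality and (3), in the problem's own environment

$$\mathbb E|\widehat{\mathcal C}\setminus\mathcal C^*|\le\frac\delta\alpha+O\Big(\frac{N2^{-s/2}}\delta\Big).$$

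The first term is $\varepsilon/2$. Taking $s$ to be a sufficiently large multiple of $\log k$ makes the total at most $\varepsilon$ for all large good $k$. ∎
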